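# Short Proofs for Equilibria in Concurrent Stopping Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brice, Henzinger and Thejaswini recently gave two algorithms for the constrained existence of equilibria in concurrent stopping games with terminal rewards and explicit transition tables. We give short, self-contained proofs in the same model.

We first show that the approximate problem for Nash equilibria is in EXPTIME, by deleting points from a finite grid. The original theorem also asserts a running time polynomial in the bit-size of the error term. We do not recover that assertion, and we show that it would imply P = NP: the problem is NP-hard for one fixed game.

We then prove, at full strength, that the exact problem for extreme risk-sensitive equilibria is NP-complete. We sort the histories of an equilibrium into polynomially many types and keep one history of each type. No separate analysis of punishing strategies is needed.

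## 1 Introduction

In a concurrent game, several players move a token on a graph by choosing actions simultaneously and independently. They are paid when the token reaches a terminal vertex. The game is *stopping* if this happens almost surely, whatever they do. The *constrained existence problem* asks for an equilibrium that gives each player a value in a prescribed interval.

For Nash equilibria (NEs), Ummels and Wojtczak proved this problem undecidable [9]. Brice, Henzinger and Thejaswini [4] observed that this remains true for stopping games, and studied two ways around it. One is to allow an error term $\varepsilon$. For that version they gave an exponential-time algorithm [4, Theorem 12], and a PSPACE lower bound that we do not revisit. The other is to let each player evaluate a strategy profile by the worst, or the best, reward that occurs with positive probability. This yields *extreme risk-sensitive equilibria* (XRSEs), whose constrained existence problem is NP-complete in turn-based games [3] and in concurrent stopping games [4, Theorem 29].

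**Contributions.** We give simpler proofs of the EXPTIME bound and of the NP-completeness theorem of [4]. As there, games are stopping and their transition tables are explicit.

For NEs, the proof in [4] truncates an equilibrium after a finite horizon. It then approximates, horizon by horizon, the achievable *characteristic vectors*, starting from memoryless profiles and calling a decision procedure for the existential theory of the reals. We keep the characteristic vectors and their one-step equations, and replace the rest by one greatest fixed point on a grid. This is the self-generation method of Abreu, Pearce and Stacchetti [1], which Burkov and Chaib-draa discretised for repeated games [5].

Our running time is $(2/\varepsilon)^{\mathrm{poly}(\|\mathcal G\|)}$ times a polynomial in the input length, where $\|\mathcal G\|$ is the size of the game and $\varepsilon\le1$ (Theorem 4). This is weaker than the wording of [4, Theorem 12], which asserts polynomial dependence on the bit-size of $\varepsilon$. However, the number of cubes enumerated there also grows as a power of $1/\varepsilon$, and Proposition 5 shows that the asserted dependence is impossible unless P = NP.

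For XRSEs, the proof in [4] defines anchorable players and their ranks, builds a labelling of the histories compatible with the equilibrium, and extracts a finite-memory profile from it. Deviations are handled separately, with two theorems on memoryless strategies for teams without shared randomness [2]. We instead give each player one finite *witness tree*, which may include histories where that player has deviated. We then merge all histories, on and off the equilibrium path, by a single rule. Keeping a *longest* history of each type that occurs in a witness tree makes correctness immediate. Anchorability, ranks, punishment values and the results of [2] are no longer needed.

Two ingredients of this second proof come from [4]: playing according to representative histories, and counting labels against the size of the transition table. Our Lemma 7 condenses their count. The merging is a filtration, in the sense familiar from modal logic [7].

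**Structure of the paper.** Section 2 fixes notation. Sections 3 and 4 treat NEs and XRSEs, and can be read independently. Section 5 discusses the hypotheses. The appendix proves Proposition 5, on which neither theorem depends.

## 2 Preliminaries

**Games.** A game $\mathcal G$ has a finite set $V$ of vertices, an initial vertex $v_0$, a set $T\subseteq V$ of terminals, and a set $\Pi$ of $p\ge1$ players. At each $v\notin T$, player $i$ has a finite nonempty set $\mathsf{Av}_i(v)$ of actions. Each action profile $\bar a\in\mathsf{Av}(v)=\prod_i\mathsf{Av}_i(v)$ determines a distribution $\Delta(v,\bar a)$ over $V$. Each terminal $t$ carries a reward profile $\mu(t)\in\mathbb Q^\Pi$. An *observer* is a player with only one action at every non-terminal vertex.

**Representation.** Numbers are rational and written in binary. As in [4], the function $\Delta$ is a table with one row for each pair $(v,\bar a)$. Its number of rows, $m=\sum_{v\notin T}|\mathsf{Av}(v)|$, is therefore at most $\|\mathcal G\|$.

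**Histories and strategies.** A *move* from $v$ is a pair $(\bar a,w)$ with $\Delta(v,\bar a)(w)>0$. A *history* $h$ consists of $v_0$ followed by finitely many consecutive moves. We write $|h|$ for their number and $\mathsf{last}(h)$ for the last vertex. The histories $h\bar aw$ are the *children* of $h$. Without loss of generality, $v_0\notin T$ and every vertex ends some history.

A strategy $\sigma_i$ maps each non-terminal history $h$ to a distribution over $\mathsf{Av}_i(\mathsf{last}(h))$. Given a strategy profile $\bar\sigma$, we write $(\bar\sigma_{-i},\sigma_i')$ for the profile in which player $i$ deviates to $\sigma'_i$. All games below are *stopping*: every profile reaches $T$ with probability 1.

**Automata.** An *automaton* has a possibly infinite set of states, each located at a vertex, and an initial state located at $v_0$. A state located at $v\notin T$ specifies a mixed action for each player and, for each move $(\bar a,w)$ from $v$, a successor state located at $w$. States located in $T$ are *terminal* and inherit the rewards of their vertex.

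An automaton defines a strategy profile: follow the moves of the history and play the mixed actions of the state reached. Conversely, every profile is defined by its *history automaton*, whose states are all the histories.

## 3 Approximating Nash equilibria

### 3.1 The problem

Write $\mathbb E_i(\bar\sigma)$ for the expected reward of player $i$. A profile $\bar\sigma$ is an *$\varepsilon$-NE* if $\mathbb E_i(\bar\sigma_{-i},\sigma_i')\le\mathbb E_i(\bar\sigma)+\varepsilon$ for all $i$ and $\sigma'_i$. An NE is a $0$-NE.

**Problem 1 (Approximate constrained existence of NEs).** Given a stopping game, thresholds $\bar x,\bar y\in\mathbb Q^\Pi$ and a rational $\varepsilon>0$, distinguish the following cases, one of which is promised to hold.

- *Yes:* some NE satisfies $x_i\le\mathbb E_i(\bar\sigma)\le y_i$ for all $i$.
- *No:* no $\varepsilon$-NE satisfies $x_i-\varepsilon\le\mathbb E_i(\bar\sigma)\le y_i+\varepsilon$ for all $i$.

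Decreasing $\varepsilon$ preserves both cases, so we assume $\varepsilon\le1$.

### 3.2 A bound on the duration

Let $N=|V\setminus T|$, let $\rho$ be the least positive transition probability, and let $L=N\rho^{-N}$.

**Lemma 1.** *Under every profile, the expected number of moves is at most $L$.*

*Proof.* Let $U_0=T$. Obtain $U_{k+1}$ from $U_k$ by adding the vertices at which every action profile has a move into $U_k$. The sequence is constant from $U_N$ on.

At each vertex outside $U_N$, some action profile surely stays outside $U_N$. If there were such a vertex, the players could reach it with positive probability and then avoid $T$ forever. Hence $U_N=V$. So, after any history and whatever is played, the play ends within $N$ moves with probability at least $\rho^N$. The expected number of blocks of $N$ moves is thus at most $\rho^{-N}$. ∎

### 3.3 Characteristic vectors

Fix a profile $\bar\sigma$ and a history $h$, possibly of probability zero. Following [4], the *characteristic vector* $\chi(h)=(\bar r,\bar d)\in\mathbb R^{2p}$ records, for the game continued from $h$, the expected reward $r_i$ of each player and the supremum $d_i$ of what that player can expect by deviating. If $h$ ends in $t\in T$, then $\chi(h)=(\mu(t),\mu(t))$.

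Let $\bar\alpha$ be a profile of mixed actions at $v\notin T$, and let $c$ assign a vector $(\bar r^{\bar aw},\bar d^{\bar aw})$ to each move from $v$. Define $F_v(\bar\alpha,c)=(\bar r,\bar d)$ by

$$
\begin{aligned}
r_i&=\sum_{(\bar a,w)}\Big(\prod_j\alpha_j(a_j)\Big)\,\Delta(v,\bar a)(w)\,r_i^{\bar aw},\\
d_i&=\max_{b\in \mathsf{Av}_i(v)}\ \sum_{(\bar a,w):\,a_i=b}\Big(\prod_{j\ne i}\alpha_j(a_j)\Big)\,\Delta(v,\bar a)(w)\,d_i^{\bar aw}.
\end{aligned}
$$

A deviating player can choose a continuation separately after each move. Conditioning on the next move therefore gives, for every non-terminal history $h$,

$$
\chi(h)=F_{\mathsf{last}(h)}\big(\bar\sigma(h),\ (\bar a,w)\mapsto\chi(h\bar aw)\big).\tag{1}
$$

### 3.4 Self-generating sets

Let $R$ be the least positive integer that bounds all rewards in absolute value. Set
$$n=\lceil 6(L+1)/\varepsilon\rceil,\qquad M=nRpm.$$
A *candidate* is a pair $(v,\chi)$, where $v\in V$ and $\chi\in[-R,R]^{2p}$ has all its coordinates in $\frac1n\mathbb Z$. A set $S$ of candidates *justifies* $(v,\chi)$ if either:

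- $v\in T$ and $\|\chi-(\mu(v),\mu(v))\|_\infty\le3/n$; or
- $v\notin T$ and $\|\chi-F_v(\bar\alpha,c)\|_\infty\le3/n$, for some $\bar\alpha$ with probabilities in $\frac1M\mathbb Z$ and some $c$ such that $(w,c(\bar a,w))\in S$ for every move $(\bar a,w)$ from $v$.

The set $S$ is *self-generating* if it justifies all its members. A candidate is *accepting* if it has the form $(v_0,(\bar r,\bar r))$ with $x_i-1/n\le r_i\le y_i$ for all $i$.

**Lemma 2.** *If some NE has its expected rewards in the intervals $[x_i,y_i]$, then some self-generating set contains an accepting candidate.*

*Proof.* Round the characteristic vectors of this NE down to multiples of $1/n$, obtaining vectors $\tilde\chi(h)$. Let $S$ consist of the pairs $(\mathsf{last}(h),\tilde\chi(h))$, over all histories $h$. The pair given by $h=v_0$ is accepting, since $\bar d=\bar r$ at the start of an NE. The pairs given by terminal histories are justified.

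For non-terminal $h$, round the probabilities in each $\sigma_i(h)$ up or down to multiples of $1/M$, keeping their sum equal to 1. The product distributions in $F$ change by at most $pm/M$ in $\ell_1$-norm, so the right side of (1) changes by at most $Rpm/M=1/n$. Rounding the vectors of the children changes it by at most another $1/n$. Rounding the left side costs at most $1/n$. Hence $S$ justifies $(\mathsf{last}(h),\tilde\chi(h))$. ∎

**Lemma 3.** *If a self-generating set $S$ contains an accepting candidate, then some $\varepsilon$-NE has its expected rewards in the intervals $[x_i-\varepsilon,y_i+\varepsilon]$.*

*Proof.* Turn $S$ into an automaton that starts in the accepting candidate. For each non-terminal state, fix a justification $(\bar\alpha,c)$: the state plays $\bar\alpha$, and its successor under $(\bar a,w)$ is $(w,c(\bar a,w))$. Let $\bar\sigma$ be the resulting profile. Let $\tau$ be the number of moves of the play, and $(\bar r^k,\bar d^k)$ the vector of the state after $k\le\tau$ moves.

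Let player $i$ use any strategy $\sigma'_i$. Conditionally on any non-terminal history of length $k$, the expectation of $d_i^{k+1}$ is at most $d_i^k+3/n$, by the definition of $F$. Summing over $k<K$ and using Lemma 1 gives $\mathbb E[d_i^{\min(\tau,K)}]\le d_i^0+3L/n$. Let $K\to\infty$. By bounded convergence and the condition on terminal candidates,
$$\mathbb E_i(\bar\sigma_{-i},\sigma_i')\le d_i^0+3(L+1)/n\le d_i^0+\varepsilon/2 .$$
The same argument, applied to $r_i^k$ and $-r_i^k$ under $\bar\sigma$, gives $|\mathbb E_i(\bar\sigma)-r_i^0|\le\varepsilon/2$. Since $d_i^0=r_i^0\in[x_i-1/n,\,y_i]$ and $1/n\le\varepsilon/2$, the lemma follows. ∎

### 3.5 Algorithm

**Theorem 4.** *For stopping games and $0<\varepsilon\le1$, Problem 1 can be solved in time $(2/\varepsilon)^{\mathrm{poly}(\|\mathcal G\|)}$ times a polynomial in the input length. In particular, it is in EXPTIME.*

*Proof.* Start with the set of all candidates. As long as the current set fails to justify one of its members, delete that member. Answer *yes* if an accepting candidate remains.

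The final set is self-generating. It contains every self-generating set, because justification is monotone in $S$. Correctness thus follows from Lemmas 2 and 3.

There are $C=|V|(2Rn+1)^{2p}$ candidates, so the algorithm makes $O(C^2)$ justification tests. Each test tries at most $(M+1)^{pm}C^{m|V|}$ pairs $(\bar\alpha,c)$, using rational arithmetic. Both $\log n$ and $\log M$ are at most $\mathrm{poly}(\|\mathcal G\|)+\log(1/\varepsilon)$, which gives the bound. ∎

The same proof handles the variant for pure equilibria: allow only pure $\bar\alpha$ in justifications.

### 3.6 Hardness for a fixed game

The dependence on $\varepsilon$ in Theorem 4 cannot be made polynomial in its bit-size, unless P = NP.

**Proposition 5 (Appendix A).** *There is a fixed stopping game for which Problem 1, with input $\bar x,\bar y,\varepsilon$ in binary, is NP-hard. Hence, unless P = NP, no algorithm solves Problem 1 in time $f(\|\mathcal G\|)$ times a polynomial in the bit-sizes of $\bar x,\bar y,\varepsilon$, for any function $f$.*

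## 4 Deciding the existence of XRSEs

### 4.1 Definitions and problem

The players are now partitioned into *pessimists* and *optimists*. Among the rewards that player $i$ receives with positive probability under $\bar\sigma$, the *risk measure* $\mathbb X_i(\bar\sigma)$ is the least if $i$ is a pessimist, and the greatest if $i$ is an optimist. A profile is an *XRSE* if $\mathbb X_i(\bar\sigma_{-i},\sigma_i')\le\mathbb X_i(\bar\sigma)$ for all $i$ and $\sigma_i'$.

**Problem 2 (Constrained existence of XRSEs).** Given a stopping game, such a partition, and $\bar x,\bar y\in\mathbb Q^\Pi$, decide whether some XRSE satisfies $x_i\le\mathbb X_i(\bar\sigma)\le y_i$ for all $i$.

### 4.2 Equilibria as graph conditions

View an automaton as a graph, with one edge for each state and each move $(\bar a,w)$ from its vertex. The edge is *regular* if every $a_j$ is in the support of player $j$'s mixed action at that state. It is an *$i$-edge* if this holds for every $j\ne i$. Reachability is always from the initial state.

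Given $\bar z\in\mathbb Q^\Pi$ and a pessimist $i$, let $Z_i$ be the least set of states that contains:

- every terminal state with $\mu_i\le z_i$;
- every non-terminal state from which, for each available action $b$ of player $i$, some $i$-edge with $a_i=b$ leads into $Z_i$.

Action sets are finite, so every member of $Z_i$ enters it after finitely many rounds of these rules, even in an infinite automaton.

**Lemma 6.** *An automaton, finite or not, defines an XRSE with risk measures $\bar z$ if and only if:*

1. *for each pessimist $i$, every terminal state reachable by regular edges has $\mu_i\ge z_i$;*
2. *for each optimist $i$, every terminal state reachable by $i$-edges has $\mu_i\le z_i$;*
3. *for each optimist $i$, some terminal state reachable by regular edges has $\mu_i\ge z_i$;*
4. *for each pessimist $i$, the initial state is in $Z_i$.*

*Proof.* The profile $\bar\sigma$ is an XRSE with risk measures $\bar z$ exactly when, for each $i$, we have $\mathbb X_i(\bar\sigma)\ge z_i$ and no strategy of $i$ obtains more than $z_i$ against $\bar\sigma_{-i}$.

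The states visited with positive probability are those reachable by regular edges. So conditions 1 and 3 say that $\mathbb X_i(\bar\sigma)\ge z_i$ for all $i$. A deviation of $i$ can visit only states reachable by $i$-edges, and playing uniformly at random visits each of them with positive probability. So condition 2 says that no optimist can obtain more than $z_i$.

Now let $i$ be a pessimist. By induction on the construction of $Z_i$, from any state of $Z_i$, every strategy of $i$ receives a reward at most $z_i$ with positive probability. At each non-terminal state outside $Z_i$, on the other hand, player $i$ has an action all of whose $i$-edges stay outside $Z_i$. Starting outside $Z_i$ and playing these actions, she reaches only terminals with $\mu_i>z_i$. As the game is stopping, she obtains more than $z_i$. So condition 4 says that no pessimist can obtain more than $z_i$. ∎

### 4.3 Witness trees and types

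Fix an XRSE $\bar\sigma$ with risk measures $\bar z$, and apply Lemma 6 to its history automaton. Let $H$ be the set of histories reachable by regular edges, and $H_i$ the set of those reachable by $i$-edges. Then $H\subseteq H_i$, and $H_i\cap H_j=H$ for $i\neq j$.

Each player $i$ receives a *witness tree* $W_i\subseteq H_i$, which is a finite, prefix-closed set of histories containing $v_0$.

- If $i$ is an optimist, condition 3 gives a terminal history in $H$ with $\mu_i\ge z_i$. Let $W_i$ be the set of its prefixes.
- If $i$ is a pessimist, start from $v_0$, which is in $Z_i$ by condition 4. At each non-terminal history selected, and for each available action $b$ of $i$, select one child that is reached by an $i$-edge with $a_i=b$ and that entered $Z_i$ in an earlier round. The selected histories form a finite tree $W_i$, whose leaves are terminal and have $\mu_i\le z_i$.

Two histories have the same **type** if they end in the same vertex and belong to exactly the same sets among $H$, $(H_i)_{i\in\Pi}$ and $(W_i)_{i\in\Pi}$.

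### 4.4 The number of types

**Lemma 7.** *There are at most $|V|(p^2m+2p+2)$ types.*

*Proof.* Call $\Lambda(h)=\{i: h\in W_i\}$ the *label* of $h$. Call a set of players *local* if there is a non-terminal vertex at which each of them has at least two actions. A vertex with $k$ such players contributes at least $2^k$ rows to the transition table. Hence there are at most $m$ local sets.

*Two distinct labels of the same size have a local intersection.* Indeed, let $\Lambda(h)$ and $\Lambda(h')$ be such labels. Labels can only shrink along a history, so neither of $h,h'$ is a prefix of the other. They therefore pass through different children of their longest common prefix $g$. If $i$ is in both labels, then $W_i$ contains both children. By the construction of $W_i$, player $i$ then has at least two actions at $\mathsf{last}(g)$.

Given a nonempty label $A$, choose a largest local set $B\subsetneq A$ (the empty set is local) and a player $j\in A\setminus B$. No other label $A'$ of the same size contains $B\cup\{j\}$, since $A\cap A'$ would be a larger local proper subset of $A$. Thus the triple $(B,j,|A|)$ determines $A$. Including the empty label, there are at most $p^2m+1$ labels.

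The type of a history in $H$ is determined by its last vertex and its label. A history outside $H$ lies either in none of the sets, or in a single $H_i$ and possibly in $W_i$. This adds at most $2p+1$ types per vertex. ∎

### 4.5 A finite-memory equilibrium

**Lemma 8.** *Some automaton with one state per type, whose mixed actions are uniform on their supports, defines an XRSE with risk measures $\bar z$.*

*Proof.* Choose one representative history of each type. If the histories of that type belong to some $W_i$, there are finitely many of them, and we choose a **longest** one. Write $[h]$ for the representative of the type of $h$.

The states of the automaton are the representatives, and the initial state is $[v_0]$. At a non-terminal state $h$, each player $i$ plays uniformly on the support of $\sigma_i(h)$, and the move $(\bar a,w)$ leads to $[h\bar aw]$. This edge is regular, or an $i$-edge, exactly when the edge from $h$ to $h\bar aw$ is so in the history automaton. We check the conditions of Lemma 6.

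*Conditions 1 and 2.* Taking representatives preserves membership in $H$ and in each $H_i$. By induction along paths, the states reachable by regular edges lie in $H$, and those reachable by $i$-edges lie in $H_i$. Both conditions are therefore inherited from $\bar\sigma$.

*Conditions 3 and 4.* If $h\in W_i$ is a state and $h'$ is a child of $h$ in $W_i$, then the corresponding successor $[h']$ satisfies
$$[h']\in W_i\qquad\text{and}\qquad |[h']|\ge|h'|>|h|.$$
Since $W_i$ is finite, we can argue by downward induction on the length of the states in $W_i$.

If $i$ is an optimist, each such state is terminal with $\mu_i\ge z_i$, or has a regular edge to a longer state in $W_i$. So each has a regular path to a terminal state with $\mu_i\ge z_i$.

If $i$ is a pessimist, each such state is terminal with $\mu_i\le z_i$, or has, for every action $b$ of $i$, an $i$-edge with $a_i=b$ to a longer state in $W_i$. So each belongs to the set $Z_i$ of the new automaton.

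As $[v_0]$ belongs to every $W_i$, both conditions hold. ∎

### 4.6 Conclusion

**Theorem 9.** *The constrained existence problem of XRSEs in concurrent stopping games, given by explicit transition tables, is NP-complete.*

*Proof.* **Membership.** For each $i$, guess a value $z_i\in[x_i,y_i]$ among the rewards of player $i$. Guess an automaton with at most $|V|(p^2m+2p+2)$ states, whose mixed actions are uniform and described by their supports. This certificate has polynomial size. Check the conditions of Lemma 6 in polynomial time, by graph searches and by computing the least fixed points $Z_i$. By Lemma 6, an accepted certificate defines a suitable XRSE. By Lemmas 7 and 8, every positive instance has an accepted certificate.

**Hardness.** This is already known [3, 4]. For completeness, we give a direct reduction from SAT, in the style of Conitzer and Sandholm [6].

Given a CNF formula, two players, whose rewards are always 0, each name a literal. The game then ends in a terminal that records the pair. For each clause, an observer receives 1 if the two literals are equal and belong to the clause, and 0 otherwise. A last observer receives 1 if the two literals are complementary, and 0 otherwise. All players are optimists. Every profile is an XRSE, because the only players with a choice are indifferent. We require risk measure 1 for the clause observers and 0 for everyone else.

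Given a satisfying assignment, the two players meet these requirements by playing uniformly over the true literals. Conversely, if the requirements are met, the intersection of their two supports meets every clause and contains no complementary pair. It therefore extends to a satisfying assignment. ∎

## 5 Discussion

Both proofs replace the histories of an equilibrium by finitely many summaries, and use these as the states of a new profile. For expected rewards, the summaries are rounded values, and the error grows with the expected duration of the play. For extreme risk measures, they record membership in $2p+1$ sets, and there is no error. Since Lemma 8 copies supports, it turns a pure XRSE into a pure one. The variant of Problem 2 for pure profiles is thus also in NP.

The stopping hypothesis enters the first proof through Lemma 1 and the second through Lemma 6. We make no claim about games that are not stopping. The explicit transition table is what makes the bound of Lemma 7 polynomial, so that argument does not give membership in NP for succinctly described transitions.

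## References

[1] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58(5), 1990.

[2] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.

[3] L. Brice, T. A. Henzinger and K. S. Thejaswini. Finding equilibria: simpler for pessimists, simplest for optimists. arXiv:2502.05316, 2025.

[4] L. Brice, T. A. Henzinger and K. S. Thejaswini. Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219, 2026.

[5] A. Burkov and B. Chaib-draa. An approximate subgame-perfect equilibrium computation technique for repeated games. arXiv:1002.1718, 2010.

[6] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63(2), 2008.

[7] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18(2), 1979.

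[8] K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences* 16(2), 1978.

[9] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science* 7(3), 2011.

## A Appendix for Section 3: proof of Proposition 5

Manders and Adleman [8] proved the following problem NP-complete: given natural numbers $a,b,c$ in binary, decide whether $aX^2+bY=c$ has a solution in natural numbers. We reduce from it. As in the opening example of [2], we use the fact that two players who randomise independently can agree reliably only by playing almost deterministically.

**The game.** All players other than observers receive 0 everywhere, so every profile is an NE. At $v_0$ nobody has a choice, and the token goes to each of $u_0,u_1,u_2$ with probability $1/3$.

At $u_0$, five players each choose a bit, and the game ends in a terminal that records the five bits. Let $\pi_1,\dots,\pi_5$ be their probabilities of choosing 1.

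At $u_k$, for $k\in\{1,2\}$, two players each choose a letter in $\{0,1,\mathsf{stop}\}$.

- If the letters differ, the game ends in $e_k$.
- If both are $\mathsf{stop}$, it ends in $s_k$.
- If both are the bit $\beta$, it ends in $t_{k,\beta}$ with probability $1/2$, and returns to $u_k$ otherwise.

This game is stopping. Let $E_k,S_k,B_k$ be the probabilities of ending in $e_k,s_k,t_{k,1}$, conditionally on the first move going to $u_k$.

Each quantity in the first row below is a fixed linear combination of the probabilities of the terminals. We add one observer for each of these ten quantities, with rewards that make it that observer's expected reward. The game does not depend on $a,b,c$.

| Quantity | $E_1,\ E_2$ | $S_1,\ S_2$ | $\pi_1-B_1,\ \pi_2-B_1,\ \pi_3-B_2$ | $\pi_4$ | $\pi_5$ | $\pi_1\pi_2\pi_4+\pi_3\pi_5$ |
|---|---|---|---|---|---|---|
| Target | $0$ | $1/K$ | $0$ | $a/K$ | $b/K^2$ | $c/K^3$ |

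**The thresholds.** Let $K$ be the least power of two greater than $\max(1,a,b,c)$, and let $\varepsilon=1/(20K^3)$. Both thresholds of each observer equal the target in the table. Those of the other players are 0.

**If the equation has a solution, the targets can be met exactly.** A *script* is either an infinite sequence of bits, or a finite one followed by $\mathsf{stop}$. If both players at $u_k$ follow a script, then $E_k=0$. An infinite script gives $S_k=0$. The script $\beta_1\cdots\beta_\ell\,\mathsf{stop}$ gives $S_k=2^{-\ell}$ and $B_k=\sum_j\beta_j2^{-j}$. So the scripts with $S_k=1/K$ yield exactly the values $B_k\in\{0,1/K,\dots,(K-1)/K\}$.

A solvable equation has a solution with $X,Y\le c<K$. Use scripts with $S_1=S_2=1/K$, $B_1=X/K$ and $B_2=Y/K$. Set $\pi_1=\pi_2=X/K$, $\pi_3=Y/K$, $\pi_4=a/K$ and $\pi_5=b/K^2$. The last quantity is then $(aX^2+bY)/K^3=c/K^3$, and all targets are met.

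**If the targets are met within $\varepsilon$, the equation has a solution.** Suppose that two independent letters, with distributions $f$ and $g$, differ with probability $\delta$. Let $\lambda$ maximise $f$. Then
$$\delta\ge1-f(\lambda)\qquad\text{and}\qquad\delta\ge f(\lambda)(1-g(\lambda))\ge\tfrac13(1-g(\lambda)).$$
So the pair of letters differs from $(\lambda,\lambda)$ with probability at most $4\delta$.

Build a script at $u_k$ by taking such a letter $\lambda$ in each round, at the history where the script has been followed so far. Summing over rounds, the probability of ever leaving the script, given that the first move goes to $u_k$, is at most $4E_k\le4\varepsilon$. Hence $S_k$ and $B_k$ are within $4\varepsilon$ of their values under the script.

The script's value of $S_k$ is 0 or a power of $1/2$, and lies within $5\varepsilon<1/(2K)$ of $1/K$. It therefore equals $1/K$. Consequently, there are integers $0\le X,Y<K$ such that $\pi_1$ and $\pi_2$ are within $5\varepsilon$ of $X/K$, and $\pi_3$ is within $5\varepsilon$ of $Y/K$. Also, $\pi_4$ and $\pi_5$ are within $\varepsilon$ of $a/K$ and $b/K^2$. All these numbers lie in $[0,1]$, so the last target gives
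$$\frac{|aX^2+bY-c|}{K^3}\le(5+5+1)\varepsilon+(5+1)\varepsilon+\varepsilon=18\varepsilon<\frac1{K^3}.$$
The integer $aX^2+bY-c$ is thus 0.

Solvable equations therefore give *yes*-instances of Problem 1, and unsolvable ones give *no*-instances. The thresholds and $\varepsilon$ have $O(\log K)$ bits and are computable in polynomial time. ∎
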